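# Optimal Recovery in Correlated Multi-view Models with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several parties each observe one $n\times n$ spiked Wigner matrix, and the spikes are correlated. The parties have unlimited computing power, but they must communicate to combine their views. For an arbitrary finitely supported prior, we prove that $o(n^2)$ bits cannot give more overlap than the least stable Nash equilibrium of the replica symmetric potential, where each party controls one coordinate. Under a nondegeneracy condition on the correlations, a protocol with $O(n\log^2 n)$ bits attains this value for almost all signal strengths. In general the value is neither the Bayes-optimal overlap nor the overlap of approximate message passing. When no view is informative by itself, the spectral threshold of Du, Hu and Lepsveridze is, for every such prior, the point where the communication cost of weak recovery drops from quadratic to nearly linear.

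## 1. Introduction

Data sets that are useless separately can be informative together. Du, Hu and Lepsveridze [DHL] locate this transition for two spiked matrices with correlated Gaussian spikes. They reach it with a spectral algorithm obtained by linearizing the TAP equations, and they ask for which models and priors such algorithms are optimal. Yang, Sen and Lu [YSL] find the spectral threshold for any fixed number of views and conjecture that it is the algorithmic threshold.

For sparse priors, exhaustive search succeeds below the spectral threshold, so optimality must refer to a limited resource. Multi-view models suggest one. The views may be stored in different places, and the spectral algorithm can then be run by exchanging a few vectors. Exhaustive search appears to need all the matrices in one place.

This paper determines how much can be learned without moving the matrices. Each party may run an exhaustive search on its own view, as often as it likes, guided by what the others have said. The answer is therefore not the usual prediction for efficient algorithms. It is a different kind of optimum of the same replica symmetric potential.

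### 1.1. Model and problem formulation

Fix $L\ge2$, strengths $\lambda\in(0,\infty)^L$, and a probability measure $\pi$ on $\mathbb R^L$ with finite support $\mathcal X$. For $\theta\sim\pi$, assume that no coordinate is constant and that $B=\mathbb E\theta\theta^\top$ has unit diagonal. Let $x\in\mathbb R^{n\times L}$ have independent rows $x_i\sim\pi$ and columns $x^\ell$. Party $\ell$ observes

$$Y^\ell=\frac{\lambda_\ell}{n}\,x^\ell(x^\ell)^\top+A^\ell. \tag{1}$$

The $A^\ell$ are independent GOE matrices, with variance $\lambda_\ell/n$ off the diagonal and $2\lambda_\ell/n$ on it. For $L=2$ and centered $\pi$, this is the correlated spiked Wigner model of [DHL] with a general prior, where $\lambda=(\alpha^2,\beta^2)$ and $\rho=|B_{12}|$.

In a *protocol*, the parties write bits on a common blackboard. They know $\pi$ and $\lambda$, and they share random coins. The blackboard and the coins determine who writes next. Each bit is an arbitrary measurable function of these and of the writer's view. At the end, party $\ell$ computes a unit vector $\hat x^\ell$ from its view, the coins and the transcript $\Pi$. Its *overlap* is $\langle\hat x^\ell,x^\ell\rangle^2/n$. *Weak recovery* means that some overlap stays bounded away from zero.

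### 1.2. Main results

**Theorem 1.1 (Informal).** *Let the parties repeatedly maximize the replica symmetric potential, each globally but only in its own coordinate, starting just above the origin.*

- *Nearly linear communication achieves the overlaps at which this process stops.*
- *Any improvement requires $\Omega(n^2)$ bits.*

Products, square roots and inequalities of vectors are coordinatewise. We write $(t,\gamma_{-\ell})$ for $\gamma$ with its $\ell$th coordinate replaced by $t$, and w.h.p. for "with probability $1-o(1)$".

The *channel of strength* $\gamma\in[0,\infty)^L$ outputs $\mathsf h=\gamma\theta+\sqrt\gamma\,g$, with $g\sim\mathcal N(0,I_L)$. Let $f_\gamma(z)$ be the mean of the probability measure proportional to $e^{\langle z,y\rangle-\langle\gamma,y^2\rangle/2}\pi(dy)$, so that $f_\gamma(\mathsf h)=\mathbb E[\theta\mid\mathsf h]$. Define

$$F_\ell(\gamma)=\mathbb E f_{\gamma,\ell}(\mathsf h)^2,\qquad \psi(\gamma)=\mathbb E\log\int e^{\langle\mathsf h,y\rangle-\langle\gamma,y^2\rangle/2}\pi(dy),\qquad \Phi(\gamma)=\psi(\gamma)-\sum_\ell\frac{\gamma_\ell^2}{4\lambda_\ell}.$$

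The *best response* $\Psi_\ell(\gamma)$ is the largest global maximizer of $t\mapsto\Phi(t,\gamma_{-\ell})$ on $[0,\infty)$. Call $\gamma$ a *barrier* if $\Psi_\ell(\gamma)<\gamma_\ell$ for all $\ell$, and set

$$\gamma^*=\inf\{\gamma:\gamma\text{ is a barrier}\},\qquad q^*(\lambda)=F(\gamma^*).$$

Lemma 2.1 shows that $\Psi(\gamma^*)=\gamma^*$. Thus $\gamma^*$ is a Nash equilibrium of the game with common payoff $\Phi$. It is the least one that is stable, in the sense of being a limit of barriers.

**Theorem 1.2.** *In the model (1), the following hold.*

1. *For every $\eta>0$ there is $c>0$ such that, for any protocols with at most $cn^2$ bits, w.h.p. each party $\ell$ has overlap at most $q_\ell^*(\lambda)+\eta$.*
2. *Suppose that $B$ is irreducible, and that $L=2$ or $B$ is nonsingular. For every $r\in(0,1)$ there is a protocol with $O(n\log^2n)$ bits in which w.h.p. each party $\ell$ has overlap at least $q_\ell^*(r\lambda)-o(1)$.*

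Since $q^*$ is monotone, the bounds match as $r\uparrow1$, except at countably many $\lambda$ on each ray.

For centered $\pi$, the information-theoretic threshold of view $\ell$ alone is

$$\lambda_\ell^c=\sup\{\lambda_\ell:\Phi(te_\ell)\le0\text{ for all }t\ge0\}\in(0,1]$$

[LM]. Let $\mathsf{SNR}$ be the spectral radius of the matrix $(\lambda_\ell B_{k\ell}^2)_{k,\ell}$.

**Corollary 1.3.** *Let $\pi$ be centered and $\lambda_\ell<\lambda_\ell^c$ for all $\ell$.*

- *If $\mathsf{SNR}<1$, weak recovery, even with probability bounded away from zero, requires $\Omega(n^2)$ bits.*
- *If $\mathsf{SNR}>1$ and $B$ is as in Theorem 1.2(2), then $O(n\log^2 n)$ bits suffice w.h.p.*

*For $L=2$ the two cases are $\rho<\kappa$ and $\rho>\kappa$, where*

$$\kappa=\Big(\frac{(1-\alpha^2)(1-\beta^2)}{\alpha^2\beta^2}\Big)^{1/4}.$$

Pooling the data gives the global maximizer of $\Phi$ [LM, Ree]. Approximate message passing (AMP) follows the iteration $\gamma\mapsto\lambda F(\gamma)$ [MV, YSL]. The following example separates $q^*$ from both.

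Take $x^1=x^2$, with a centered prior of entropy $H<1/4$. The single-view threshold satisfies $\lambda^c\le4H<1$, because $\psi(te_1)\ge t/2-H$. Fix the total strength $\lambda_1+\lambda_2$ in $(\lambda^c,\min\{1,2\lambda^c\})$. Pooled recovery is then possible, while the origin is a stable fixed point of the AMP iteration. An even split of the strength gives $q^*=0$. A split with $\lambda_1>\lambda^c$ gives $q^*>0$.

### 1.3. Related work and connections to our approach

Sharp optimality results for AMP are known within restricted classes of algorithms, such as first order methods [CMW] and low-degree polynomials [FJSW]. Lower bounds for spiked matrices are also known under matrix-vector queries [SER] and linear measurements [KW]. Communication and memory lower bounds for statistical problems appear in [BGMNW, DH, GHPS], among many others. These concern orders of magnitude rather than exact thresholds or limiting overlaps.

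Our protocol is an instance of turbo decoding [BGT], and $\Psi$ plays the role of an EXIT chart [tB]. It is started by the spectral methods of [DHL, YSL].

Several tools are borrowed. Section 3 follows the proofs of the replica formula in [KXZ, EK]. Sections 4.1 and 4.2 adapt Bolthausen's conditioning method and iteration [Bol, BM]. Comparing a model with one conditioned on a TAP solution is central in [CFM, Hua]. Section 6 uses a pathwise form of the inequality between internal and external information [BBCR]. The main new steps are Lemma 6.2, which bounds any subquadratic protocol by a scalar Gaussian channel, and the use of a planted TAP solution as a reduction between communication problems.

### 1.4. Proof outline

Section 2 explains the protocol and finds nondegenerate equilibria, called traps. Section 3 treats one view with side information. Section 4 compares the model with a *residual model*, in which the information available at a trap is public and has been subtracted from the spikes. The comparison loses a factor $e^{cn}$, with $c$ arbitrarily small.

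Section 5 applies this comparison to one party at a time and proves Theorem 1.2(2). Section 6 shows that weak recovery in the residual model has exponentially small probability, which proves Theorem 1.2(1). Two technical lemmas are proved in the appendices.

### 1.5. Extensions and open questions

Our protocol computes exact posterior means and need not run in polynomial time. We do not treat strong detection, priors with infinite support, or the Wishart and canonical correlation models of [DHL]. It also remains to determine the optimal overlap with $cn^2$ bits as a function of $c$.

## 2. TAP motivation for the protocol

A *field of strength $\gamma$* is a matrix $h\in\mathbb R^{n\times L}$ obtained by sending the rows of $x$ independently through the channel. Suppose that party $\ell$ receives the columns $h^k$, $k\ne\ell$, with noise independent of $A^\ell$. Its posterior mean $m$ should satisfy $\|m\|^2/n\approx q=\Psi_\ell(\gamma)/\lambda_\ell$. The TAP equations predict that

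$$Y^\ell m-\lambda_\ell(1-q)m$$

is a column of strength $\Psi_\ell(\gamma)$, with noise that is new to the other parties. Exchanging these vectors should therefore iterate $\Psi$. At $q=0$ one recovers the blocks $Y^\ell-\lambda_\ell I$ of the spectral method.

We now record the properties of $\Psi$ that the proofs use. Gaussian integration by parts shows that $\psi$ is smooth, and gives the standard identities

$$\nabla\psi=F/2,\qquad\nabla f_\gamma(\mathsf h)=\operatorname{Cov}(\theta\mid\mathsf h),\qquad\partial_kF_\ell=\mathbb E(\partial_kf_{\gamma,\ell})^2\ge0.$$

Adding a nondecreasing function to an objective cannot decrease its largest maximizer. Hence $\Psi$ is nondecreasing in $\gamma$ and in $\lambda$. It is also upper semicontinuous, and $t=\Psi_\ell(\gamma)$ satisfies $t=\lambda_\ell F_\ell(t,\gamma_{-\ell})\le\lambda_\ell$.

**Lemma 2.1.** *(a) The vector $\gamma^*$ is a decreasing limit of barriers, $\Psi(\gamma^*)=\gamma^*=\lambda q^*$, and $q^*$ is nondecreasing in $\lambda$.*

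*(b) If $\pi$ is centered, $\mathsf{SNR}<1$, and $\Phi(te_\ell)<0$ for all $t>0$ and all $\ell$, then $q^*=0$.*

*Proof.* (a) Every $\gamma>\lambda$ is a barrier, and the minimum of two barriers is a barrier. This gives the decreasing sequence, and hence $\Psi(\gamma^*)\le\gamma^*$. If $\Psi_\ell(\gamma^*)<t<\gamma^*_\ell$, then a barrier close to $\gamma^*$ remains one when its $\ell$th coordinate is lowered to $t$, which is impossible. Finally, barriers remain barriers when $\lambda$ decreases.

(b) Here $F(0)=0$ and $\partial_kF_\ell(0)=B_{k\ell}^2$. So there are $v>0$ and $r_0>0$ with $\lambda F(rv)<rv$ for $0<r\le r_0$. By semicontinuity, $t=\Psi_\ell(rv)\le r_0v_\ell$ for small $r$. If $t=r'v_\ell$ with $r'\ge r$, then $t\le\lambda_\ell F_\ell(r'v)<t$. Thus $rv$ is a barrier for all small $r$. ∎

**Definition 2.2.** A vector $\gamma$ is a *trap* for $S\subseteq[L]$ if:

- (T1) $s_\ell:=\gamma_\ell-\lambda_\ell F_\ell(\gamma)>0$ for $\ell\in S$;
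- (T2) $(\lambda_\ell\partial_kF_\ell(\gamma))_{k,\ell\in S}$ has spectral radius less than $1$;
- (T3) $\frac12\int_0^t[F_\ell(\gamma+ue_\ell)-F_\ell(\gamma)]\,du<t^2/(4\lambda_\ell)$ for all $t>0$ and $\ell\in S$.

For $\ell\notin S$ we set $s_\ell=\gamma_\ell$.

Let $\Phi_s(\gamma)=\psi(\gamma)-\sum_\ell(\gamma_\ell-s_\ell)^2/(4\lambda_\ell)$.

**Lemma 2.3.** *(a) Below every barrier there is a trap for $[L]$.*

*(b) Fix $\ell$ and $\gamma$. For almost every $s_\ell>0$, the function $\Phi_s(\cdot,\gamma_{-\ell})$ has a unique maximizer $\gamma_\ell'$. It satisfies $\gamma'_\ell\ge\Psi_\ell(\gamma)+s_\ell$, and $(\gamma_\ell',\gamma_{-\ell})$ is a trap for $\{\ell\}$ with this $s_\ell$.*

*Proof.* Up to a constant, $\Phi_s$ is $\Phi$ plus the linear function $\sum s_\ell\gamma_\ell/(2\lambda_\ell)$. The maximum of this sum over a compact set is convex in $s$, and the maximizer is unique wherever the maximum is differentiable. By Sard's theorem, all critical points are nondegenerate for almost every $s$. Choose $s>0$ with both properties.

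For (a), let $\bar\gamma$ be a barrier and take $s$ small. By semicontinuity and monotonicity, all maximizers of $\Phi_s(\cdot,\gamma_{-\ell})$ lie below $\bar\gamma_\ell$ whenever $\gamma\le\bar\gamma$. They are also at least $s_\ell$. Hence the maximizer $\gamma$ of $\Phi_s$ over $[0,\bar\gamma]$ is interior, and it is the unique global maximizer in each coordinate. The vanishing gradient gives (T1), and the negative definite Hessian gives (T2). Condition (T3) is the inequality $\Phi_s(\gamma+te_\ell)<\Phi_s(\gamma)$.

Part (b) is the same argument in one variable. For the stated inequality, put $t=\gamma'_\ell-s_\ell$. The objective becomes $\Phi(t,\gamma_{-\ell})$ plus a nondecreasing function of $t$. ∎

## 3. Overlap tail bounds for a single view

In this section $(\xi_i,O_i)$ are i.i.d., with $\xi_i$ real and bounded, and $Y=\frac\lambda n\xi\xi^\top+A$ is one view of strength $\lambda$. Let $\mu$ be the posterior of $\xi$ given $(O,Y)$, and let $R(\sigma,\sigma')=\langle\sigma,\sigma'\rangle/n$. Put

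$$\mathcal F(t)=\mathbb E\big[\mathbb E[\xi_1\mid O_1,\,t\xi_1+\sqrt t g]^2\big],\qquad\phi(t)=\frac12\int_0^t\mathcal F-\frac{t^2}{4\lambda}.$$

**Lemma 3.1.** *For every $\eta>0$ there is $c>0$ such that, for large $n$,*

$$\mathbb E\,\mu^{\otimes2}\big(\operatorname{dist}(\lambda|R|,\operatorname{argmax}\phi)>\eta\big)\le e^{-cn}.$$

*If $\mathcal F(0)>0$, the same holds with $R$ in place of $|R|$.*

*Proof.* Let $\pi_i$ be the law of $\xi_i$ given $O_i$. The process $X_\sigma=\frac12\sigma^\top A\sigma$ has covariance $\lambda nR^2/2$. The normalizing constant of $\mu$ is

$$\mathcal Z=\int\exp\Big(X_\sigma-\tfrac12\mathbb EX_\sigma^2+\tfrac{\lambda n}2R(\sigma,\xi)^2\Big)\prod_i\pi_i(d\sigma_i).$$

For a lower bound, interpolate by observing a view of strength $\tau\lambda$ and a scalar channel of strength $(1-\tau)t$. By the I-MMSE formula, the expected log-likelihood ratio has $\tau$-derivative $n\,\mathbb E(\lambda R^2/4-tR/2)\ge-nt^2/(4\lambda)$, where $R$ is the overlap of two posterior samples. Thus $\mathbb E\log\mathcal Z\ge n\max\phi$.

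Deviations of order $n$ in $\log\mathcal Z$ are exponentially unlikely. Gaussian concentration applies to $A$. Also, $\mathbb E_A\log\mathcal Z$ has bounded differences in $(\xi_i,O_i)$, since Jensen's inequality puts it within $O(1)$ of its value with $\sigma_i$ set to zero.

Now restrict the integral to $|R(\sigma,\xi)-r|\le\delta$, call the result $\mathcal Z_r$, and let $t=\lambda|r|$. The covariance of $\sqrt t\langle g,\sigma\rangle$ is $ntR\le\lambda nR^2/2+nt^2/(2\lambda)$. By Kahane's inequality [Kah], $\mathbb E\log\int e^{X-\mathbb EX^2/2}$ decreases when the covariance of $X$ increases pointwise. Linearizing the signal term at $r$, we obtain

$$\mathbb E_A\log\mathcal Z_r\le\sum_i\mathbb E_g\log\int e^{(\sqrt tg+\operatorname{sgn}(r)t\xi_i)y-ty^2/2}\pi_i(dy)-\frac{nt^2}{4\lambda}+\frac{\lambda n\delta^2}2.$$

The summands are i.i.d. and bounded. For $r\ge0$ their mean is $\frac12\int_0^t\mathcal F$. For $r<0$ it is smaller by the expected relative entropy between the conditional law of the channel output given $O_i$ and its reflection. This loss is positive if $\mathcal F(0)>0$.

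Cover the excluded overlaps by finitely many slices with $\delta$ small. By concentration, each slice has exponentially small posterior mass outside an exponentially unlikely event. Finally, $(\sigma,\xi)$ has the law of two posterior samples. ∎

**Corollary 3.2.** *Suppose that $\phi$ has a unique maximizer $\lambda q$, and that $q=0$ or $\mathcal F(0)>0$. Let $m$ be the mean of $\mu$. Then $\|m\|^2/n$ and $\langle m,\xi\rangle/n$ tend to $q$ in probability. For every $\eta>0$ there is $c>0$ such that, for large $n$:*

*(a) with probability at least $1-e^{-cn}$, every probability measure $\nu\le e^{cn}\mu$ has mean within $\eta\sqrt n$ of $m$;*

*(b) if $q=0$, every unit vector $e$ computed from $(O,Y)$ and independent randomness satisfies $\mathbb P(|\langle e,\xi\rangle|\ge\eta\sqrt n)\le e^{-cn}$.*

*Proof.* By Lemma 3.1 and Markov's inequality, outside an exponentially unlikely event $R$ concentrates near $q$ under each of $\mu\otimes\mu$, $\mu\otimes\nu$ and $\nu\otimes\nu$. The inner products of the means are then all close to $qn$. This gives (a), and the two limits follow from Lemma 3.1 in the same way. If $q=0$, every such $\nu$ has a small mean. So neither half-space $\{\pm\langle e,\sigma\rangle\ge\eta\sqrt n\}$ can have mass at least $e^{-cn}$. Decreasing $c$ gives (b). ∎

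## 4. Analysis of the TAP equations

### 4.1. Exploring the noise

Let $\omega_1,\dots,\omega_n$ be i.i.d. and independent of the noise matrices. Each $\omega_i$ consists of $x_i$ and as many independent Gaussians as we need.

An *exploration* is a finite sequence of steps. Step $j$ belongs to a party $\ell$. It reveals $A^\ell u_j$ and produces a vector $\zeta_j\in\mathbb R^n$, which we say is *owned* by $\ell$. The query $u_j$ is obtained by applying a fixed function $\mathsf u_j$ to each row of $(\omega,\zeta_1,\dots,\zeta_{j-1})$. Expectations of such row functions are taken with the $\zeta_j$ independent standard Gaussians. The functions $\mathsf u_j$ of each party are required to be orthonormal. Below, $o(\sqrt n)$ refers to Euclidean norm, in probability.

**Lemma 4.1.** *The $\zeta_j$ can be chosen to be independent standard Gaussian vectors, independent of $\omega$, with two further properties.*

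*(a) For every $S$, the $\zeta_j$ owned by parties outside $S$ are independent of $(\omega,(A^\ell)_{\ell\in S})$.*

*(b) If $\mathsf u$ is in the span of party $\ell$'s queries, then*

$$A^\ell u=\sqrt{\lambda_\ell}\sum_{j\text{ of party }\ell}\big(\mathbb E[\mathsf u\mathsf u_j]\,\zeta_j+\mathbb E[\mathsf u\zeta_j]\,u_j\big)+o(\sqrt n).$$

*Proof.* Consider step $j$, and let $P$ project onto the earlier queries of the same party $\ell$. Given the past and the other matrices, $P^\perp A^\ell P^\perp$ is a GOE matrix on the range of $P^\perp$. The law of large numbers gives $Pu_j=o(\sqrt n)$ and $\|u_j\|^2/n\to1$. Therefore

$$P^\perp A^\ell P^\perp u_j=\sqrt{\lambda_\ell}\,\zeta_j+o(\sqrt n)$$

for a standard Gaussian vector $\zeta_j$ independent of the past and of the other matrices. The $O(1)$ missing directions of $\zeta_j$ are filled with fresh randomness. This proves the independence claims.

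For an earlier query $u_k$ of party $\ell$, induction gives

$$\langle u_k,A^\ell u_j\rangle/n=\langle A^\ell u_k,u_j\rangle/n\to\sqrt{\lambda_\ell}\,\mathbb E[\zeta_k\mathsf u_j].$$

This identifies $PA^\ell u_j$. Since $\mathbb E[\mathsf u_j\zeta_k]=0$ for $k\ge j$, part (b) holds for $\mathsf u_j$, and then in general by linearity. ∎

One Gram–Schmidt step puts any square-integrable row function in the span. Write $\mathsf z^\ell(\mathsf u)=\sqrt{\lambda_\ell}\sum\mathbb E[\mathsf u\mathsf u_j]\zeta_j$ for the first sum in (b), so that $\mathbb E\,\mathsf z^\ell(\mathsf u)^2=\lambda_\ell\mathbb E\mathsf u^2$. If $\mathsf u$ depends on party $\ell$'s Gaussians only through a smooth Lipschitz function of $\mathsf z^\ell(\mathsf u')$, Stein's lemma turns the second sum into $\lambda_\ell\mathbb E[\partial\mathsf u]\,u'$.

### 4.2. Approximate solutions

For the rest of this section, fix a trap $\gamma$ for $S$. Write $f=f_\gamma$, $q=F(\gamma)$ and $b=\lambda(1-q)$. For $\ell\in S$ we have $q_\ell,b_\ell>0$.

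Let $G$ be a field of strength $s$, given by row functions that involve no $\zeta_j$ owned by a party in $S$. Its noise is independent of $(A^\ell)_{\ell\in S}$. We consider matrices $h$ with $h^k=G^k$ for $k\notin S$, and put

$$m=f(h)\ \text{(row by row)},\qquad\mathcal T^\ell(h)=h^\ell-G^\ell-Y^\ell m^\ell+b_\ell m^\ell\quad(\ell\in S).$$

**Lemma 4.2.** *For every $\delta>0$, the exploration can be extended to contain a field $\bar h$ of strength $\gamma$ such that $\|\mathcal T(\bar h)\|\le\delta\sqrt n$ w.h.p. For $\ell\in S$, the vector $\bar h^\ell-G^\ell-\lambda_\ell q_\ell x^\ell$ is a linear combination of the $\zeta_j$ owned by $\ell$.*

We call $\bar h$ a *$\delta$-solution*.

*Proof.* For $\ell\in S$, let $\mathsf z^0_\ell$ be a fresh Gaussian of variance $\lambda_\ell q_\ell$. Iterate

$$\mathsf h_\ell^t=\mathsf G_\ell+\lambda_\ell q_\ell\theta_\ell+\mathsf z_\ell^t,\qquad\mathsf m^t=f(\mathsf h^t),\qquad\mathsf z_\ell^{t+1}=\mathsf z^\ell(\mathsf m_\ell^t).$$

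By induction each $\mathsf h^t$ has strength $\gamma$. For $t\ge1$, Lemma 4.1 gives

$$Y^\ell m_\ell^t=\lambda_\ell q_\ell x^\ell+z_\ell^{t+1}+b_\ell m_\ell^{t-1}+o(\sqrt n).$$

It therefore suffices to show that $d_\ell^t=\mathbb E(\mathsf z_\ell^{t+1}-\mathsf z_\ell^t)^2$ tends to zero. Expand $f_\ell$ in Hermite polynomials of $\mathsf z$, and use $1-\prod\rho_k^{a_k}\le\sum a_k(1-\rho_k)$ for correlations $\rho_k\in[-1,1]$. This gives

$$d_\ell^{t+1}\le\lambda_\ell\sum_{k\in S}\mathbb E(\partial_kf_\ell)^2\,d_k^t,$$

and (T2) finishes the proof. ∎

### 4.3. Planting a solution

In the *residual model* at $\gamma$, a field $h$ of strength $\gamma$ is public. With $m=f(h)$ and $\xi=x-m$, party $\ell\in S$ observes

$$\tilde Y^\ell=\frac{\lambda_\ell}n\xi^\ell(\xi^\ell)^\top+A^\ell,$$

where the noise matrices are independent of $(x,h)$.

Given $\epsilon>0$, the parties can build synthetic views without communicating. They draw $G$ from its conditional law given $h$, viewing $h$ as the sum of independent fields of strengths $s$ and $\gamma-s$. This law does not involve $x$. Party $\ell$ then forms the symmetric matrix $Y^\ell$ that has the same compression to $(m^\ell)^\perp$ as $\tilde Y^\ell$ and satisfies

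$$Y^\ell m^\ell=h^\ell-G^\ell+b_\ell m^\ell+\epsilon g^\ell,$$

with $g^\ell$ a fresh standard Gaussian vector. Let $\mathbb P_\epsilon$ be the resulting law of $(x,G,Y,h)$, where $Y=(Y^\ell)_{\ell\in S}$.

**Proposition 4.3.** *For all $c,\eta>0$ there are $\epsilon,\delta>0$ with the following property. If $\mathbb P_\epsilon(\mathcal B)\le e^{-cn}$ and $\bar h$ is a $\delta$-solution in the original model, then w.h.p. there is an $h$ with $\|h-\bar h\|\le\eta\sqrt n$ and $(x,G,Y,h)\notin\mathcal B$.*

The proof needs a determinant bound, which is proved in Appendix A. Constants $C$ depend only on $\pi$, $\lambda$ and $\gamma$. Let $\Xi=\sum_{\ell\in S}b_\ell^2/(2\lambda_\ell)$.

**Lemma 4.4.** *Let $J=\nabla\mathcal T(\bar h)$, the derivative being taken in the columns in $S$. For each $\eta>0$, w.h.p.*

$$\Delta:=\tfrac12\log\det(J^\top J+\eta I)\le n(\Xi+C\eta).$$

We also use a Gaussian identity. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Suppose $u,w\in\mathbb R^n$ have norm $O(\sqrt n)$ and $\lambda_\ell\langle w,u\rangle=\sigma^2b_\ell n$. The Sherman–Morrison formula gives

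$$\varphi_{\sigma^2I+\lambda_\ell uu^\top/n}(w+b_\ell u)=\varphi_{\sigma^2I}(w)\,e^{-nb_\ell^2/(2\lambda_\ell)+O(1)}.\tag{2}$$

Changing the vectors by $O(\eta\sqrt n)$, or the scalars by $O(\eta)$, changes the logarithm of either side by $O(\eta n)$.

*Proof of Proposition 4.3.* We may decrease $\eta$. The vectors $x^\ell$ and $\xi^\ell$ have the same projection on $(m^\ell)^\perp$. So, given $(x,h)$, the compression of $Y^\ell$ has the law prescribed by (1). In (1), this compression is independent of $Y^\ell m^\ell$. Therefore the density of $\mathbb P_\epsilon$, with respect to the original law of $(x,G,Y)$ times Lebesgue measure in $(h^\ell)_{\ell\in S}$, is

$$p(h)=\varphi_{\epsilon^2I}(\mathcal T(h))\prod_{\ell\in S}\frac{\varphi_{\lambda_\ell q_\ell I}(w^\ell)}{\varphi_{\Sigma_\ell}\big(Y^\ell m^\ell-\frac{\lambda_\ell}n\langle x^\ell,m^\ell\rangle x^\ell\big)}.$$

Here $w^\ell=h^\ell-G^\ell-\lambda_\ell q_\ell x^\ell$ and $\Sigma_\ell=\frac{\lambda_\ell}n\big(\|m^\ell\|^2I+m^\ell(m^\ell)^\top\big)$.

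At $h=\bar h$, both $\|m^\ell\|^2/n$ and $\langle x^\ell,m^\ell\rangle/n$ tend to $q_\ell$. By Stein's lemma, $\langle w^\ell,m^\ell\rangle/n\to q_\ell b_\ell$. Also $\|Y^\ell\|_{\rm op}\le C$ w.h.p. Take $\delta\le\eta$ and apply (2) with $u=m^\ell$ and $\sigma^2=\lambda_\ell q_\ell$. It follows that w.h.p. the product is at least $e^{n(\Xi-C\eta)}$ throughout the ball $\mathcal U=\{\|h-\bar h\|\le\eta\sqrt n\}$.

Next write $\mathcal T(\bar h+\epsilon v)=\epsilon(Jv+r(v))$. Since $f$ has bounded second derivatives,

$$\|r(v)\|\le\delta\sqrt n/\epsilon+C\epsilon\|v\|_4^2.$$

With $v\sim\mathcal N(0,(J^\top J+\eta I)^{-1})$, a change of variables gives

$$\int_{\mathcal U}\varphi_{\epsilon^2I}(\mathcal T(h))\,dh\ge e^{-\Delta}\,\mathbb E_v\Big[\mathbf 1\{\epsilon\|v\|\le\eta\sqrt n\}\,e^{\frac12\|Jv\|^2-\frac12\|Jv+r(v)\|^2}\Big].$$

With probability at least $1/2$ we have $\|Jv\|^2\le Cn$ and $\|v\|_4^4\le Cn/\eta^2$. Choose $\epsilon=\eta^2$ and $\delta=\eta^3$, with $\eta$ small. The expectation is then at least $\frac12e^{-C\eta n}$. By Lemma 4.4, w.h.p.

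$$\int_{\mathcal U}p(h)\,dh\ge e^{-C\eta n}\ge e^{-cn/2}.$$

The probability that this holds while $(x,G,Y,h)\in\mathcal B$ for every $h\in\mathcal U$ is at most $e^{cn/2}\,\mathbb P_\epsilon(\mathcal B)=o(1)$. ∎

## 5. Protocol analysis

### 5.1. Best responses from a small seed

**Proposition 5.1.** *Fix $s_0>0$. Suppose that each party $\ell$ holds, up to an error $o(\sqrt n)$, column $\ell$ of a field of strength $(s_0,\dots,s_0)$ whose noise is independent of the views. Then $O(1)$ rounds and $O(n\log n)$ bits give overlaps at least $q^*(\lambda)-o(1)$ w.h.p.*

*Proof.* Start from $\gamma^{(0)}=0$ and zero messages. Given $\gamma^{(k)}$, choose for each $\ell$ a value $s_\ell\in(s_0/2,s_0)$ as in Lemma 2.3(b). Let $\gamma_\ell^{(k+1)}=s_\ell+\lambda_\ell q_\ell$ be the maximizer there. In this round, party $\ell$ does the following.

1. It rescales its seed and adds noise, obtaining $\hat G^\ell$ of strength $s_\ell$.
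2. It computes the posterior mean $\hat m$ of $x^\ell$ from $Y^\ell$, $\hat G^\ell$ and the other parties' previous messages. It treats those messages as independent channels of strengths $\gamma^{(k)}_{-\ell}$.
3. It publishes $\hat G^\ell+Y^\ell\hat m-\lambda_\ell(1-q_\ell)\hat m$, using $O(\log n)$ bits per coordinate.

By monotonicity, $\gamma^{(k)}$ dominates the sequence defined by $\underline\gamma^{(0)}=0$ and $\underline\gamma^{(k+1)}=\Psi(\underline\gamma^{(k)})+s_0/2$. This sequence is increasing and bounded. Once its increments fall below $s_0/2$, its terms are barriers. So after finitely many rounds $\gamma^{(k)}\ge\gamma^*$, and then $\lambda_\ell q_\ell\ge\Psi_\ell(\gamma^*)=\lambda_\ell q_\ell^*$.

We prove the following claim by induction on $k$. For every $\delta'>0$ there is an exploration containing a field of strength $\gamma^{(k)}$ that is w.h.p. within $\delta'\sqrt n$ of the messages. The noise in its column $\ell$ is a linear combination of party $\ell$'s seed noises and the $\zeta_j$ owned by $\ell$. The exploration is used only in the analysis.

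Assume the claim for $k$, and fix $\ell$ and $\eta>0$. Let $G$ consist of the exact seed of party $\ell$, at strength $s_\ell$, and the other columns of this field. By Lemma 4.1(a), its noise is independent of $A^\ell$. Put $m^\circ=\mathbb E[x^\ell\mid Y^\ell,G]$.

The posterior that the party uses is at most $e^{C\delta'n}$ times the exact one. For $\delta'$ small, Corollary 3.2 gives, w.h.p.,

$$\|\hat m-m^\circ\|\le\eta\sqrt n,\qquad\|x^\ell-m^\circ\|^2/n=1-q_\ell+o(1).\tag{3}$$

Apply Section 4 with $S=\{\ell\}$ and the trap $(\gamma_\ell^{(k+1)},\gamma_{-\ell}^{(k)})$. Consider the event

$$\mathcal B=\big\{|\langle m^\circ-f_\ell(h),\,x^\ell-f_\ell(h)\rangle|>\eta n\big\}.$$

Under $\mathbb P_\epsilon$, the first vector has norm $O(\sqrt n)$ and is computed from $(h,\tilde Y^\ell)$ and independent randomness. The second vector is $\xi^\ell$. For the residual view, the function $\mathcal F(t)$ of Section 3 equals $F_\ell(\gamma+te_\ell)-F_\ell(\gamma)$, where $\gamma$ is the trap. So (T3) and Corollary 3.2(b) give $\mathbb P_\epsilon(\mathcal B)\le e^{-cn}$, with $c$ independent of $\epsilon$.

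Let $\bar h$ be a $\delta$-solution with $\delta$ small, and let $\bar m=f_\ell(\bar h)$. Proposition 4.3 and the Lipschitz continuity of $f$ give, w.h.p.,

$$|\langle m^\circ-\bar m,\,x^\ell-\bar m\rangle|\le C\eta n.$$

Since $\bar h$ is a field, $\|x^\ell-\bar m\|^2/n\to1-q_\ell$. Expanding the square in (3) around $\bar m$ now yields $\|m^\circ-\bar m\|^2\le C\eta n$.

The new message is therefore within $C(\sqrt\eta+\delta)\sqrt n$ of $\bar h^\ell$, which has the required form. Extending the exploration for each party in turn completes the induction. Finally, $\eta$ in (3) is arbitrary, so by Corollary 3.2 the vector $\hat m/\|\hat m\|$ has overlap $q_\ell+o(1)$. ∎

### 5.2. Producing the seed

**Lemma 5.2.** *Let $B$ be as in Theorem 1.2(2). Suppose that $\pi$ is not centered, or $\Phi(te_\ell)>0$ for some $t$ and $\ell$, or $\mathsf{SNR}>1$. Then, with $O(n\log^2n)$ bits, some fixed party obtains overlap $\Omega(1)$ w.h.p.*

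*Proof.* In the first case use the constant vector. In the second use a posterior sample and Lemma 3.1.

In the remaining case we use the following known fact. If $\mathsf{SNR}>1$, then w.h.p. the top eigenvalue of

$$(\Gamma^{1/2}\otimes I)\operatorname{diag}(Y^\ell-\lambda_\ell I)_{\ell\le L}\,(\Gamma^{1/2}\otimes I)$$

is separated from the others by a constant gap, and a fixed linear combination of the blocks of its eigenvector has overlap $\Omega(1)$ with a fixed spike. For irreducible nonsingular $B$, this is [YSL, Theorems 2.7 and 2.9] with $\Gamma=B$. For $L=2$ and $\lambda_1,\lambda_2<1$, it is [DHL, Theorem 1.3], where $\Gamma$ has unit diagonal and off-diagonal entry $\kappa$.

Since the second case fails, $\lambda_\ell\le1$, and adding a little noise makes this strict. The theorem of [DHL] is stated for Gaussian spikes. It transfers because the noise is orthogonally invariant and pairs of spikes with the same limiting Gram matrix can be rotated to within $o(\sqrt n)$ of each other.

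Multiplying a vector by this matrix costs $O(n\log n)$ bits at inverse polynomial precision. The shifted power method needs $O(\log n)$ multiplications from a random start. ∎

*Proof of Theorem 1.2(2).* Assume $q^*(r\lambda)\ne0$, since otherwise there is nothing to prove, and fix $r'\in(r,1)$. Using fresh Gaussian noise, each party splits its view into three views that are independent given $x$. The main view has strength $r'\lambda_\ell$, and two spare views have strength $\lambda_\ell^\circ=(1-r')\lambda_\ell/2$.

By Lemma 2.1(b) at $r\lambda$, one of the hypotheses of Lemma 5.2 holds at $r'\lambda$. So some party $\ell$ obtains a unit vector $e$ with overlap $\Omega(1)$ from the main views. Applying its first spare view to $e$ and rescaling gives

$$y=\tau x^\ell+g+o(\sqrt n),\qquad\tau=\sqrt{\lambda_\ell^\circ/n}\,\langle x^\ell,e\rangle,$$

where $g$ is a standard Gaussian vector independent of everything used so far.

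The party estimates $|\tau|$ from $\|y\|^2/n$. Rescaling and adding noise then produces a seed of small fixed strength, up to sign. Moreover, $y$ has overlap $\Omega(1)$ with each $x^k$ for which $B_{k\ell}\neq0$. By irreducibility, repeating the step along a spanning tree gives every party a seed, with independent noises.

Run Proposition 5.1 on the main views for all $2^L$ choices of signs. Each party selects the candidate $\hat x$ that maximizes the quadratic form of its second spare view. This form equals $\lambda^\circ_\ell\langle\hat x,x^\ell\rangle^2/n+o(1)$. The selected overlap is thus at least $q_\ell^*(r'\lambda)-o(1)\ge q_\ell^*(r\lambda)-o(1)$. ∎

## 6. Lower bounds

Fix a trap $\gamma$ for $[L]$ and consider the residual model. Protocols may now depend on the public field $h$.

**Theorem 6.1.** *For every $\eta>0$ there is $c>0$ such that, for large $n$, every protocol with at most $cn^2$ bits satisfies*

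$$\mathbb P\big(|\langle\hat x^\ell,\xi^\ell\rangle|\ge\eta\sqrt n\big)\le e^{-cn}\quad\text{for all }\ell.$$

*Proof of Theorem 1.2(1).* By Lemmas 2.1 and 2.3, there is a trap with $F(\gamma)\le q^*+\eta/2$. We may fix the coins of the protocol. Let $\mathcal B$ be the event that party $\ell$ has overlap above $q_\ell^*+\eta$.

Under $\mathbb P_\epsilon$, building the synthetic views and running the protocol on them is a protocol in the residual model. Now

$$|\langle\hat x^\ell,x^\ell\rangle|\le\|m^\ell\|+|\langle\hat x^\ell,\xi^\ell\rangle|,$$

and $\|m^\ell\|^2/n$ concentrates exponentially at $F_\ell(\gamma)$. Theorem 6.1 gives $\mathbb P_\epsilon(\mathcal B)\le e^{-cn}$, with $c$ independent of $\epsilon$. The event $\mathcal B$ does not involve $h$, so Proposition 4.3 shows that it has probability $o(1)$ in the original model. ∎

Corollary 1.3 follows from Theorem 1.2(1) and Lemmas 2.1(b) and 5.2.

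To prove Theorem 6.1 we work with deterministic protocols, along subsequences of $n$. A sequence of events is *negligible* if its probability is $e^{-\Omega(n)}$, and *heavy* if its probability is $e^{-o(n)}$. A sequence that is not negligible has a heavy subsequence. We write $\mathbb P_{\mathcal E}$ for the law conditioned on $\mathcal E$. A *guess* of party $\ell$ is an orthogonal projection of rank $o(n)$ computed from $(h,\tilde Y^\ell,\Pi)$.

The next lemma says that a party can pass on information about a typical row only to the extent that it can guess its spike. It is proved in Appendix B.

**Lemma 6.2.** *Let $\Pi$ have $o(n^2)$ bits, let $\mathcal E$ be heavy, and let $a\in[0,\infty)^L$. Suppose that*

$$\mathcal E\cap\{\|P\xi^\ell\|^2\ge(a_\ell+\eta)n\}$$

*is negligible for every $\ell$, every $\eta>0$ and every guess $P$ of party $\ell$. Let $M^\ell$ be a string of $o(n^2)$ bits that party $\ell$ computes at the end but does not publish.*

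*There is a sequence $K\to\infty$, with $K\le n^{1/3}$, such that the following holds. Partition $[n]$ into $K$ blocks with sizes in $[n/(2K),2n/K]$. For $i$ in a block $T$, let $\hat\theta_i$ be a function of $h$, $\Pi$, the strings $M^\ell$, and the rows $x_j$ with $j\notin T$ or $j<i$. Assume that it takes values in a fixed compact metric space.*

*Let $(\theta,\mathsf h,\hat\theta)$ be a subsequential limit in law of $(x_i,h_i,\hat\theta_i)$ under $\mathbb P_{\mathcal E}$, with $i$ uniform. Then $(\theta,\mathsf h)$ has its unconditioned law, and one can adjoin the output $Z$ of an independent channel of strength at most $\lambda a$ so that*

$$\theta\longrightarrow(\mathsf h,Z)\longrightarrow\hat\theta$$

*is a Markov chain.*

*Proof of Theorem 6.1.* Define the information density

$$\imath=\log\frac{\mathbb P(\Pi\mid x,h)}{\mathbb P(\Pi\mid h)}.$$

Fix a small $\delta>0$. Let $a_\ell$ be the supremum of the numbers $u$ for which

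$$\{\imath\le2\delta n,\ \|P\xi^\ell\|^2\ge un\}\tag{4}$$

is heavy for some subsequence, some protocols with $o(n^2)$ bits, and some guesses of party $\ell$. With this $a$, Lemma 6.2 applies to every heavy $\mathcal E\subseteq\{\imath\le2\delta n\}$.

**Step 1: $a$ is small when $\delta$ is small.** Define $\imath^\ell$ like $\imath$, with both probabilities also conditioned on $\tilde Y^\ell$. A fixed transcript imposes a separate constraint on each view, so the views remain independent given $(x,h,\Pi)$. Factoring over the bits, and suppressing $h$, we get

$$\imath-\imath^\ell=\sum_{j\text{ written by }\ell}\log\frac{\mathbb P(\Pi_j\mid x,\Pi_{<j})}{\mathbb P(\Pi_j\mid\Pi_{<j})}+\sum_{\text{other }j}\log\frac{\mathbb P(\Pi_j\mid\tilde Y^\ell,\Pi_{<j})}{\mathbb P(\Pi_j\mid\Pi_{<j})}.$$

Each of the two sums $\Sigma$ satisfies $\mathbb Ee^{-\Sigma}\le1$, by successive conditioning. Hence $\imath^\ell\le\imath+2\delta n$ outside a negligible event.

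On $\{\imath^\ell\le4\delta n\}$, the law of $(x,h,\tilde Y^\ell,\Pi)$ is at most $e^{4\delta n}$ times the law in which $x$ and $\Pi$ are independent given $(h,\tilde Y^\ell)$. Under that law, Corollary 3.2(b) applies, by (T3). Apply it to a $1/2$-net of the unit sphere in the range of $P$. The net has $e^{o(n)}$ points, so $\|P\xi^\ell\|^2\ge un$ has probability at most $e^{-c(u)n+o(n)}$. Thus $a_\ell\le u$ whenever $4\delta<c(u)$.

**Step 2: $a=0$.** Let $\mathcal E$ be a heavy event of the form (4). A net of projections lets party $\ell$ encode in $M^\ell$, with $o(n^2)$ bits, a projection $P'$ of the same rank with $\|P'-P\|_{\rm op}=o(1)$. For $i\in T$ put

$$\hat\theta_i=\sum_{j\notin T}P'_{ij}\xi_j^\ell\in[-\infty,\infty].$$

If the indices are assigned to blocks independently, the expectation of $\|\hat\theta-P'\xi^\ell\|^2$ over this assignment is at most $C\operatorname{rank}P+Cn/K^2=o(n)$. So there is an admissible partition for which

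$$\tfrac1n\mathbb E_{\mathcal E}\|\xi^\ell-\hat\theta\|^2\le1-F_\ell(\gamma)-u+o(1).$$

By Lemma 6.2 and Fatou's lemma, the left side is at least $1-F_\ell(\gamma+\lambda a)-o(1)$. Taking the supremum over $u$ gives

$$a\le F(\gamma+\lambda a)-F(\gamma).$$

By (T2), the only small nonnegative solution is $a=0$. We fix $\delta$ so that Step 1 forces this conclusion.

**Step 3: the event $\mathcal E=\{\delta n\le\imath\le2\delta n\}$ is negligible.** Suppose that it is heavy. Take consecutive blocks, and let $\hat\theta_i$ be the $\mathbb P_{\mathcal E}$-conditional law of $x_i$ given $(h,\Pi,x_{<i})$.

In any limit, $\hat\theta$ is the conditional law of $\theta$ given $(\mathsf h,\hat\theta)$. Since $a=0$, Lemma 6.2 shows that it is the conditional law of $\theta$ given $\mathsf h$ alone. Entropy is continuous on the finite simplex, so the chain rule gives

$$\mathbb E_{\mathcal E}\log\mathbb P(x\mid h,\Pi)\le\mathbb E_{\mathcal E}\log\mathbb P_{\mathcal E}(x\mid h,\Pi)=-nH(\theta\mid\mathsf h)+o(n).$$

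On the other hand, $\log\mathbb P(x\mid h)$ is a sum of i.i.d. terms with exponential moments. Its mean on a heavy event is therefore $-nH(\theta\mid\mathsf h)+o(n)$. Subtracting gives $\mathbb E_{\mathcal E}\imath\le o(n)$, a contradiction.

**Step 4: conclusion.** Every prefix of a protocol is a protocol, and the empty prefix has $\imath=0$. Bit $j$ increases $\imath$ by at most $-\log\mathbb P(\Pi_j\mid h,\Pi_{<j})$, which exceeds $\delta n$ with probability at most $2e^{-\delta n}$.

To pass $2\delta n$, the information density must make such a jump or visit $[\delta n,2\delta n]$. Apply Step 3 to the prefix most likely to visit this interval, and take a union bound over at most $n^2$ prefixes. This shows that $\{\imath>2\delta n\}$ is negligible.

Since $a=0$, the event $\{|\langle\hat x^\ell,\xi^\ell\rangle|\ge\eta\sqrt n\}$ is then negligible for all protocols with $o(n^2)$ bits. If the theorem failed for every $c=1/k$, a diagonal sequence would make this event heavy. ∎

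## Appendix A. The determinant bound and proof of Lemma 4.4

We have $J=I-(Y-b)D$. Here $Y-b$ acts on column $\ell$ as $Y^\ell-b_\ell I$, and $D$ acts on row $i$ as the $S\times S$ block $D_i$ of $\nabla f(\bar h_i)$. The $D_i$ are bounded, and

$$\frac1n\sum_i(D_i)_{\ell\ell}\to\frac{b_\ell}{\lambda_\ell},\qquad\frac1n\sum_i(D_i)_{\ell k}^2\to\partial_kF_\ell(\gamma).\tag{5}$$

Replacing $Y$ by $A$ is a perturbation of bounded rank, and w.h.p. it changes $\Delta$ by $O_\eta(1)$.

For fixed $D$, the function $\Delta(A,D)$ is $O_\eta(\sqrt n)$-Lipschitz in $A$ for the Frobenius norm. It is therefore subgaussian with variance proxy $O_\eta(1)$. Take a union bound over a net of mesh $1/n$ for $D$, which has $e^{O(n\log n)}$ points. It then suffices to bound $\mathbb E\Delta$ for deterministic $D$ satisfying (5). Subgaussianity also gives

$$\mathbb E\Delta\le-\log\mathbb Ee^{-\Delta}+O_\eta(1).$$

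Write $e^{-\Delta}$ as a Gaussian integral and average over $A$. With $u=Dw$,

$$\mathbb Ee^{-\Delta}=\int e^{-\eta\|w\|^2/2}\prod_{\ell\in S}\varphi_{(1+\lambda_\ell\|u^\ell\|^2/n)I+\lambda_\ell u^\ell(u^\ell)^\top/n}\big(w^\ell+b_\ell u^\ell\big)\,dw.$$

By (T2), there are $\sigma_\ell^2>0$ with

$$\sigma_\ell^2=1+\lambda_\ell\sum_{k\in S}\partial_kF_\ell(\gamma)\,\sigma_k^2.$$

For independent $w^\ell\sim\mathcal N(0,\sigma_\ell^2I)$, (5) gives $1+\lambda_\ell\|u^\ell\|^2/n\to\sigma_\ell^2$ and $\lambda_\ell\langle w^\ell,u^\ell\rangle/n\to\sigma_\ell^2b_\ell$. By (2), on a set of probability $1-o(1)$ the integrand is at least $e^{-n(\Xi+C\eta)}$ times the density of $w$. This proves the lemma. ∎

## Appendix B. Gaussian domination and proof of Lemma 6.2

Choose $\varepsilon\to0$ with $\varepsilon\ge1/n$ so that $\Pi$ and the $M^\ell$ together have at most $\varepsilon n^2$ bits, and

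$$\mathrm{KL}(\mathbb P_{\mathcal E}\|\mathbb P)=-\log\mathbb P(\mathcal E)\le\varepsilon n.$$

Put $K=\lfloor\varepsilon^{-1/3}\rfloor$ and $k=\lceil n/K\rceil$. Fix a block $T$. All estimates are uniform in $T$, and "on average" means averaged over $i\in T$. Note that $\varepsilon n=o(|T|)$ and $\varepsilon n^2=o(k|T|)$.

After rescaling, the $T\times T^c$ part of view $\ell$ is

$$w^\ell=\xi_T^\ell(u^\ell)^\top+W^\ell,\qquad u^\ell=\sqrt{\lambda_\ell/n}\;\xi^\ell_{T^c},$$

with $W^\ell$ standard Gaussian. The norm of $u^\ell$ is bounded, and $\|u^\ell\|^2\to b_\ell$ under $\mathbb P_{\mathcal E}$. Put $N_i^\ell=\langle W_i^\ell,u^\ell\rangle$.

**Step 1: a sufficient statistic.** Under $\mathbb P$, the triples $(x_i,h_i,N_i)$, $i\in T$, are i.i.d. given the rows of $(x,h)$ outside $T$. By superadditivity of relative entropy, conditioning on $\mathcal E$ changes their conditional laws by $o(1)$ on average. In the limit, $(\theta,\mathsf h)$ has its usual law, and $N\sim\mathcal N(0,\operatorname{diag}b)$ is independent of it.

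Let $p_i$ be the law of $x_i$ given $h_i$, tilted by

$$\exp\sum_\ell\Big(\xi_i^\ell\langle w_i^\ell,u^\ell\rangle-\tfrac12(\xi_i^\ell)^2\|u^\ell\|^2\Big).$$

Given $h$, all views and $x_{T^c}$, the $\mathbb P$-posterior of $x_T$ differs from $\prod_{i\in T}p_i$ only through the $T\times T$ entries. The logarithm of the density ratio is at most

$$C|T|\big(\max_\ell\|A_{TT}^\ell\|_{\rm op}+|T|/n\big).$$

By Gaussian concentration, $\mathbb E_{\mathcal E}\|A^\ell_{TT}\|_{\rm op}\le C(K^{-1/2}+\varepsilon^{1/2})$.

Now use the chain rule and Pinsker's inequality. Under $\mathbb P_{\mathcal E}$, the law of $x_i$ given these data and $x_{<i}$ is on average within $o(1)$ of $p_i$ in total variation. Both $\hat\theta_i$ and $\langle w_i^\ell,u^\ell\rangle=\|u^\ell\|^2\xi_i^\ell+N_i^\ell$ are functions of the conditioning variables, and $p_i$ is continuous in its parameters. In the limit we obtain the Markov chain

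$$\theta\longrightarrow(\mathsf h,\,b\theta+N)\longrightarrow\hat\theta.\tag{6}$$

**Step 2: separating the noise from the signal.** Fix $\ell$ and omit it from the notation. Let $e=\xi_T/\|\xi_T\|$, or any fixed unit vector if $\xi_T=0$. With a fresh standard Gaussian vector $\zeta$, set

$$V=(I-ee^\top)w+e\zeta^\top=(I-ee^\top)W+e\zeta^\top.$$

Let $\mathcal H$ consist of $h$, $x_T$, $e^\top w$ and the entries of this view outside the $T\times T^c$ part and its transpose. Let $\mathcal R$ consist of $\mathcal H$, $x$, the other views and the other parties' vectors $\zeta$.

Under $\mathbb P$, the matrix $V$ is standard Gaussian and independent of $\mathcal R$. Party $\ell$'s view is a function of $(\mathcal H,V)$. Moreover, $Vu-Wu$ is $e$ times a conditionally Gaussian scalar of bounded variance, so

$$\mathbb E_{\mathcal E}\|Vu-Wu\|^2\le C(1+\varepsilon n)=o(|T|).$$

We may therefore replace $N_i$ by $\langle V_i,u\rangle$.

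A fixed value of $(\Pi,M^\ell)$ imposes a separate constraint on each view. So under $\mathbb P$, the law of $V$ given $(\mathcal R,\Pi,M^\ell)$ depends only on $(\mathcal H,\Pi,M^\ell)$. Put $\mathcal H_i=(\mathcal H,\Pi,M^\ell,V_{<i})$. The chain rule gives

$$\sum_{i\in T}I_{\mathcal E}(V_i;\mathcal R\mid\mathcal H_i)\le\varepsilon n,\qquad\sum_{i\in T}\mathbb E_{\mathcal E}\,\mathrm{KL}\big(\mathbb P_{\mathcal E}(V_i\in\cdot\mid\mathcal H_i)\,\big\|\,\mathcal N(0,I)\big)\le\varepsilon n+\varepsilon n^2.\tag{7}$$

The first sum is $I_{\mathcal E}(V;\mathcal R\mid\mathcal H,\Pi,M^\ell)$, which is at most $\mathrm{KL}(\mathbb P_{\mathcal E}\|\mathbb P)$ by the conditional independence just noted. In the second sum, conditioning on $(\Pi,M^\ell)$ costs at most its length.

**Step 3: the part that cannot be guessed stays Gaussian.** Let $P_i$ project onto the top $k$ eigenvectors of $\mathbb E_{\mathcal E}[uu^\top\mid\mathcal H_i]$. The remaining eigenvalues are at most $C/k$. Write

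$$\langle V_i,u\rangle=X_i+E_i,\qquad X_i=\langle V_i,P_iu\rangle,\quad E_i=\langle V_i,P_i^\perp u\rangle,\quad d_i=\|P_i^\perp u\|^2.$$

For fixed values of $x_T$ and $\zeta$, the projection $P_i$ is a guess of party $\ell$. There are $e^{o(n)}$ values of $x_T$, and $\zeta$ is independent of the model. Apply the hypothesis to a worst guess of rank $k$ and take a union bound. This gives $d_i\ge b_\ell-\lambda_\ell a_\ell-o(1)$ in $\mathbb P_{\mathcal E}$-probability.

We claim that, for fixed $\tau\in\mathbb R$ and any $U_i$ measurable in $(\mathcal H_i,\mathcal R,P_iV_i)$ with $|U_i|\le1$,

$$\mathbb E_{\mathcal E}\Big[U_i\big(e^{\mathrm i\tau E_i}-e^{-\tau^2d_i/2}\big)\Big]=o(1)\quad\text{on average}.\tag{8}$$

By the first bound in (7) and Pinsker's inequality, we may assume that $V_i$ and $\mathcal R$ are independent given $\mathcal H_i$.

Talagrand's inequality [Tal] states that $W_2(\nu,\mathcal N(0,I))^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Apply it conditionally on $(\mathcal H_i,P_iV_i)$. It couples $P_i^\perp V_i$ with a standard Gaussian vector $V_i'$ on the range of $P_i^\perp$, and the coupling can be taken independent of $\mathcal R$ given $\mathcal H_i$. The eigenvalue bound and the second bound in (7) give

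$$\sum_{i\in T}\mathbb E\big(E_i-\langle V_i',u\rangle\big)^2\le C\varepsilon n^2/k=o(|T|).$$

Given $(\mathcal H_i,\mathcal R,P_iV_i)$, the variable $\langle V_i',u\rangle$ has law $\mathcal N(0,d_i)$. This proves (8). It also shows that $E_i$, and hence $X_i$, is tight for uniform $i$.

Now restore the index $\ell$. The variables $x_i,h_i,\hat\theta_i,X_i^\ell,d_i^\ell$ are measurable in party $\ell$'s $(\mathcal H_i,\mathcal R,P_iV_i)$. So are the variables $X_i,E_i,d_i$ of every other party. We can therefore apply (8) to one party after another.

In a joint limit, $E$ has law $\mathcal N(0,\operatorname{diag}d)$ given $(\theta,\mathsf h,\hat\theta,X,d)$. Moreover $d\ge b-t$, where $t=\min(\lambda a,b)$. On an extended probability space we can thus write

$$N=N'+N'',\qquad N''\sim\mathcal N(0,\operatorname{diag}(b-t))\ \text{ independent of }(\theta,\mathsf h,\hat\theta,N').$$

**Step 4: deconvolution.** Dividing characteristic functions shows that $N'\sim\mathcal N(0,\operatorname{diag}t)$ is independent of $(\theta,\mathsf h)$. So $Z=t\theta+N'$ is the output of a channel of strength $t$.

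For bounded $\chi$, let $\Lambda(\theta,\mathsf h,Z)=\mathbb E[\chi(\hat\theta)\mid\theta,\mathsf h,Z]$. Since $N''$ is independent of the other variables,

$$\mathbb E[\chi(\hat\theta)\mid\theta,\mathsf h,\ b\theta+N=y]=\mathbb E_g\,\Lambda\Big(\theta,\mathsf h,\ \frac tb\,y+\sqrt{\frac{t(b-t)}b}\;g\Big).$$

By (6), the left side does not depend on $\theta$, for almost every $y$. Gaussian convolution is injective on bounded functions. In coordinates with $t_\ell=b_\ell$ there is no convolution, and in those with $t_\ell=0$ the variable $Z_\ell$ is zero. Hence $\Lambda$ does not depend on $\theta$, which is the required Markov property. ∎
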